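# Power lost to finitely many strokes in a force-limited overdamped engine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Since Carnot, heat engines have mostly been analyzed through cycles that visit each heat bath once per period. For efficiency, nothing is lost by this restriction. We ask whether the same holds for power, in the model of Fu, Taghvaei, Chen and Georgiou. There, an overdamped ensemble in $\mathbb R^d$ is driven by an arbitrary potential whose mean-square force is bounded at all times, and is switched instantaneously and at no cost between baths at temperatures $T_h>T_c$. The answer is negative. Let $P_N$ be the supremum of the power over cycles of any period that visit each bath at most $N$ times. For every fixed $d$ and $T_h/T_c$, we show that $P_N$ stays strictly below its limit $P_\infty$, which we compute explicitly. For $N\ge3$, the deficit lies between constant multiples of $(\log N)^{-2}$ and $(\log\log N)^2(\log N)^{-2}$. Moreover, for fixed $d$, the fraction of $P_\infty$ that Carnot-like cycles ($N=1$) forfeit stays bounded away from zero as $T_h/T_c\to\infty$.

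**Keywords:** Stochastic thermodynamics, Fisher information, periodic optimal control

## I. Introduction

Carnot's cycle has one hot stroke and one cold stroke, and no more elaborate itinerary between the same two baths is more efficient. When attention turned from efficiency to power, this itinerary was kept. It underlies the analysis of Curzon and Ahlborn [3] and, within stochastic thermodynamics [4], the Brownian engine of Schmiedl and Seifert [5]. In some models the choice can be justified. For instance, a rapid alternation of two strokes maximizes the power of a two-level engine [6].

For overdamped ensembles, dissipation is a Wasserstein action [7], and power is unbounded unless the control is restricted. One may limit the stiffness of a harmonic trap [8]. Fu, Taghvaei, Chen and Georgiou [1] instead allow a potential $U$ of any shape, and require at all times that

$$\frac1\gamma\int_{\mathbb R^d}|\nabla_xU(t,x)|^2\rho(t,x)\,dx\le M. \tag{1}$$

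Here $\rho$ is the state of the ensemble and $\gamma$ is the damping coefficient. With $r=T_h/T_c$, they bound the power of a Carnot-like cycle with strokes of equal duration by $M(r-1)/8$. This bound was extended to general temperature profiles in [2], where its tightness is left open.

The present paper asks whether the Carnot-like cycle is the right cycle for this problem and, if it is not, how many strokes are needed. To our knowledge the question has not been raised. Let $P_N$ be the supremum of the power under (1) when each bath is visited at most $N$ times per period. Let $P_\infty$ be the supremum with no such limit. We prove that, for every fixed $d\ge1$ and $r>1$,

$$\frac{c\,M}{(1+\log N)^2}\ \le\ P_\infty-P_N\ \le\ C\,M\left(\frac{\log\log N}{\log N}\right)^2 ,$$

where $c=c(r,d)>0$ and $C=C(r)$. The left inequality holds for $N\ge1$ and the right one for $N\ge3$. Thus no finite number of strokes is optimal, and coming within $\varepsilon M$ of $P_\infty$ takes $\exp(\varepsilon^{-1/2+o(1)})$ strokes. We also prove that, for every fixed $d$,

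$$\limsup_{r\to\infty}P_1/P_\infty<1 .$$

The proofs require the exact value of $P_\infty$, which we obtain along the way. That value also shows that the lower bound stated in the arXiv version of [1] cannot hold when (1) is imposed throughout the cycle (Remark 2).

The reason for the deficit is that an optimal force must act with different strengths on different spatial scales of the state. In fixed dimension, it can do so accurately only if these scales are far apart. However, a near-optimal cycle with $N$ strokes can sustain only about $\log N$ octaves of scales.

Section II specifies the model. Section III resolves the entropy balance by spatial scale. Section IV constructs cycles with many strokes, and Section V contains the main results. Technical proofs are collected in the Appendix.

## II. The engine model

### A. Langevin dynamics

Particles obey $\gamma\,dX_t=-\nabla_xU\,dt+\sqrt{2\gamma k_BT(t)}\,dB_t$. Their density solves the Fokker–Planck equation

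$$\partial_t\rho+\nabla\cdot(\rho v)=0,\qquad \gamma v=k_BT\,s-F, \tag{2}$$

where $F=\nabla U$ and $s=-\nabla\log\rho$. We write $\langle\cdot,\cdot\rangle_\rho$ for the inner product of $L^2(\rho)$. The Fisher information is $I(\rho)=\|s\|_\rho^2$, and $I_t=I(\rho(t,\cdot))$.

### B. Heat, work, and admissible cycles

An *admissible cycle* is a triple $(\rho,U,T)$, periodic with some period $t_{\rm cycle}>0$, such that:

- $T$ is measurable, with values in $\{T_c,T_h\}$;
- $\rho$ is a weakly continuous curve of probability densities with finite second moments, and solves (2) in the sense of distributions;
- (1) holds for almost every $t$, and $I_t$ is integrable over a period.

Given (1), the last requirement says that the dissipation $\gamma\int\|v\|_\rho^2\,dt$ is finite.

Heat enters the ensemble at the rate $\dot{\mathcal Q}=\langle F,v\rangle_\rho$. By the first law, the power output is

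$$P=\overline{\langle F,v\rangle_\rho},$$

where the bar denotes the average over a period.

We let $P_\infty$ be the supremum of $P$ over all admissible cycles. We let $P_N$ be the supremum over those whose cold times form at most $N$ arcs of the time circle. The Carnot-like cycles of [1] have $N=1$.

### C. Units and notation

We choose units with $\gamma=k_B=T_h=1$, so that $T_c=1/r$, and we put $\ell=\log r$. The change of variables $(t,x)\mapsto(\lambda^2t,\lambda x)$ multiplies $P$ and the left side of (1) by the same factor. Hence $P_N$ is proportional to $M$, and we take $M=1$ in all proofs.

Positive constants $c,C$ depend only on $r$, and $c_d,C_d$ only on $d$. They may change from line to line. For a function $\psi$ on $[0,\infty)$, we write $\|\psi\|_2$ for its Lebesgue $L^2$ norm.

## III. The entropy balance, Fisher information, and the heat flow

### A. Decomposition by scale

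Fix a state $\rho$ with $I(\rho)<\infty$. For $\tau>0$ and a vector field $F\in L^2(\rho)$, define

$$\rho^\tau=e^{\tau\Delta}\rho,\qquad F^\tau=\frac{e^{\tau\Delta}(\rho F)}{\rho^\tau},\qquad \hat F=\nabla F^\tau .$$

Thus $F^\tau$ is the conditional expectation of $F(X)$ given $X+\sqrt{2\tau}Z$, where $X\sim\rho$ and $Z$ is an independent standard Gaussian vector. In particular $s^\tau=-\nabla\log\rho^\tau$. Set

$$I(\tau)=I(\rho^\tau),\qquad H=\nabla s^\tau,\qquad \Lambda=\Delta H-s^\tau\cdot\nabla H-2H^2 .$$

Inner products without a subscript are taken in $L^2(\rho^\tau)$, with the Frobenius product for matrices. For matrix fields depending on $(\tau,x)$, put

$$[A,B]=2\int_0^\infty\langle A,B\rangle\,d\tau .$$

For a bounded Borel function $\psi$ on $[0,\infty)$, we abbreviate $\psi(I(\tau))H$ to $\psi H$. In this way scales are labeled by their *level* $q=I(\tau)$, and finer scales have higher levels.

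**Lemma 1.** *For $F,G\in L^2(\rho)$, in the sense of distributions on $\tau>0$,*

$$\partial_\tau\langle F^\tau,G^\tau\rangle=-2\langle\hat F,\hat G\rangle,\qquad \partial_\tau\langle\hat F,H\rangle=2\langle\hat F,\Lambda\rangle. \tag{3}$$

*The function $I(\tau)$ decreases from $I(\rho)$ to $0$, with $I'=-2\|H\|^2$ and $I(\tau)\le d/(2\tau)$. Moreover,*

$$[\hat F,\hat F]\le\|F\|_\rho^2,\qquad[\hat F,H]=\langle F,s\rangle_\rho,\qquad[\psi H,H]=\int_0^{I(\rho)}\psi(q)\,dq. \tag{4}$$

*Proof.* See Appendix A. ∎

### B. A balance law at every level

Along an admissible cycle, write $I(t,\tau)$ for the Fisher information of $\rho^\tau(t,\cdot)$. Note that $\hat v=TH-\hat F$.

**Lemma 2.** *Let $\psi$ be bounded and Borel, and let $\Psi(q)=\int_0^q\psi$. For every $t$ and almost every $\tau$,*

$$\Psi(I(t,\tau))=\Psi(I(0,\tau))-2\int_0^t\langle\psi H,\hat v\rangle\,dt'. \tag{5}$$

*The integrand is jointly integrable in $(t',\tau)$.*

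*Proof.* We use the chain rule for the entropy $\mathcal S(\rho)=-\int\rho\log\rho$ [9, Theorem 8.3.1 and Sections 10.1.2, 10.4]. It applies to a solution of the continuity equation with finite second moments, finite entropy, finite action and bounded Fisher information. It states that the entropy is then absolutely continuous in time, with derivative $\langle s,v\rangle_\rho$.

For $\tau>0$, the curve $\rho^\tau$ is such a solution, with velocity $v^\tau$. Therefore

$$\mathcal S(\rho^\tau(t))-\mathcal S(\rho^\tau(0))=\int_0^t\langle s^\tau,v^\tau\rangle\,dt'.$$

By (4), $2\int|\langle H,\hat v\rangle|\,d\tau\le\|s\|_\rho\|v\|_\rho$, which is integrable in time. We may thus differentiate in $\tau$, using (3) and de Bruijn's identity $\partial_\tau\mathcal S(\rho^\tau)=I(\tau)$. This gives (5) for $\psi=1$. The right side of that identity is absolutely continuous in $t$, and composing it with $\Psi$ gives the general case. ∎

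Taking $t=t_{\rm cycle}$ and integrating in $\tau$ yields

$$\overline{[\psi H,\hat v]}=0. \tag{6}$$

If $\psi$ vanishes near $0$, then $Y_\psi(t)=\int_0^\infty\Psi(I(t,\tau))\,d\tau$ is finite, periodic and absolutely continuous, with

$$\dot Y_\psi=-[\psi H,\hat v]. \tag{7}$$

The case $\psi=1$ of (6) is the usual entropy balance. It gives $\overline{I_t}/r\le\overline{TI_t}=\overline{\langle F,s\rangle_\rho}\le(\overline{I_t})^{1/2}$, and hence

$$\overline{I_t}\le r^2. \tag{8}$$

### C. Directions that no force can produce

The map $F\mapsto\hat F$ is not onto, and the next two lemmas quantify this. They are the source of the dependence of our constants on $d$.

**Lemma 3.** *With subscripts indicating the value of $\tau$,*

$$\|H_\tau\|^2+\tau^2\|\Lambda_\tau\|^2\le C_d\|H_{\tau/2}\|^2 .$$

*Proof.* See Appendix B. ∎

**Lemma 4.** *Let $\omega\ge0$ be Lipschitz on $[0,\infty)$ with $\omega(0)=0$, and put $B_\omega=\omega'(\tau)H+2\omega(\tau)\Lambda$. Let $F\in L^2(\rho)$, and let $k(\tau)$ be bounded, nondecreasing and locally Lipschitz on $\tau>0$. Then*

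$$[\hat F,B_\omega]=0,\qquad[k(\tau)H,B_\omega]=-\int_0^\infty k'\,\omega\,|I'|\,d\tau. \tag{9}$$

*Consequently, for every bounded, nonincreasing, Lipschitz function $\varphi$,*

$$\int_0^\infty\tau\,|\varphi'(I)|\,I'^2\,d\tau\le C_d\sqrt{I(\rho)}\;[\hat F-\varphi H,\hat F-\varphi H]^{1/2}. \tag{10}$$

*Proof.* Lemma 3 gives $[B_\omega,B_\omega]\le C_d\operatorname{Lip}(\omega)^2I(\rho)$. By (3),

$$\langle\hat F,B_\omega\rangle=\partial_\tau\big(\omega\langle\hat F,H\rangle\big),\qquad 2\langle H,B_\omega\rangle=\partial_\tau\big(\omega|I'|\big).$$

Integrate the first identity, and integrate the second by parts against $k$. Each boundary term is at most $\tau$ times an integrable function. It therefore vanishes along suitable sequences $\tau\to0$ and $\tau\to\infty$, which proves (9).

With $\omega=\tau$ and $k=\varphi(I(\tau))$, the left side of (10) equals $[\hat F-\varphi H,B_\omega]$. Now apply the Cauchy–Schwarz inequality. ∎

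**Remark 1.** Differentiating Fisher information along the heat flow goes back to McKean [10] and Bakry and Émery [11], and (4) is a square-function decomposition in the style of [12]. We will use (6) as a family of constraints with a multiplier $\theta(q)$, which amounts to choosing a storage function in the sense of Willems [13]. A constant multiplier on the entropy balance, followed by completion of a square, already appears in [2, Proposition 2].

## IV. Cyclic operation with many strokes

### A. The constant $p(r)$

Let $\mu(u)=\cosh^2(u/2)$, so that $2\mu'(u)=\sinh u$. For $0\le a\le b\le\ell$, let $\zeta$ be the measure $\mu(a)\delta_a+\sinh u\,du$ on $[a,b]$. Define the elementary functions

$$\Phi(a,b)=\mu(\ell-b)-1+\frac1r\int\Big(\frac{\mu(\ell-u)}{\mu(\ell-b)}-1\Big)d\zeta(u),\qquad \Gamma(a,b)=\frac{\int\mu(\ell-u)\,d\zeta(u)}{r\,\mu(\ell-b)^2},$$

and set

$$p(r)=\min_{0\le a\le b\le\ell}\ \max\{\mu(a)-1,\ \Phi(a,b)\}. \tag{11}$$

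We will show that $P_\infty=Mp(r)$.

**Lemma 5.** *There are $0<a<b\le\ell$ such that $\mu(a)-1=\Phi(a,b)$ and $\Gamma(a,b)\le1$, with $\Gamma(a,b)=1$ if $b<\ell$.*

*Proof.* The function $\Gamma$ is continuous and strictly increasing in $b$, and $\Gamma(a,a)\le\mu(\ell)/r<1$. Hence the largest $b=b(a)\le\ell$ with $\Gamma\le1$ depends continuously on $a$, and exceeds $a$ when $a<\ell$. The function $\Phi(a,b(a))-\mu(a)+1$ is positive at $a=0$ and negative at $a=\ell$, so it has a zero in between. ∎

We call such a pair *balanced*.

### B. An ideal mixture of phases

For any pair $0\le a\le b\le\ell$, put

$$q(u)=e^a\mu(a)+\int_a^ue^w\sinh w\,dw,\qquad q_0=q(a),\qquad q_1=q(b).$$

Let $u(q)$ be the inverse function, extended by $a$ below $q_0$ and by $b$ above $q_1$. Let $\theta(q)=e^{-u(q)}$. The map $q\mapsto u(q)$ carries the measure $\theta\,dq$ on $[0,q_1]$ to $\zeta$.

A *phase* is specified by a temperature $T\in\{1/r,1\}$ and a number $I\ge0$. To each phase we attach

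$$m=\begin{cases}\mu(u(I))&\text{(hot)},\\ \mu(\ell-b)&\text{(cold)},\end{cases}\qquad\varphi(q)=\frac{T+\theta(q)}{2m},\qquad\Pi=m-1+\int_0^I(m\varphi^2-T\theta)\,dq. \tag{12}$$

To evaluate $\Pi$, note that $(1+\theta)^2=4\theta\mu(u)$ and $(1/r+\theta)^2=4\theta\mu(\ell-u)/r$. Also,

$$\int_{[a,u]}\mu\,d\zeta=\mu(u)^2,\qquad\zeta([a,u])=2\mu(u)-\mu(a).$$

These identities give, for every $I\ge0$,

$$\Pi=\mu(a)-1\quad\text{(hot)},\qquad\Pi=\Phi(a,b)-\int_I^\infty\chi\,dq\quad\text{(cold)}, \tag{13}$$

where

$$\chi(q)=\frac{\theta(q)}r\Big(\frac{\mu(\ell-u(q))}{\mu(\ell-b)}-1\Big)\ge0 .$$

In the hot case we used that the integrand in (12) vanishes identically when $I\le q_0$, and vanishes beyond $q_1$ when $I\ge q_1$.

Now let $(a,b)$ be balanced. For $u\in[a,b]$, let $\varphi_u$ be the profile of the hot phase with $I=q(u)$. Let $\varphi_c$ be the profile of the cold phase with $I=q_1$. The same identities give

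$$\int_0^{q(u)}\varphi_u^2\,dq=1,\qquad\int_0^{q_1}\varphi_c^2\,dq=\Gamma(a,b)\le1. \tag{14}$$

We give the cold phase duration $1$. We distribute the hot time over $u\in[a,b]$ according to the measure

$$\nu=\beta_0\delta_b+\frac{\beta\,du}{8\sinh^2(u/2)},\qquad\beta_0=\frac{\tanh\frac{\ell-b}2}{r\tanh\frac b2},\qquad\beta=(1-e^{-2b})\Big(\frac{\beta_0}{\mu(b)}+\frac1{\mu(\ell-b)}\Big).$$

This choice balances expansion against compression at each level. That is, for all $w\in[a,b]$,

$$\int_{[w,b]}\Big(1-\frac{1+e^{-w}}{2\mu(u)}\Big)d\nu(u)=\frac{1/r+e^{-w}}{2\mu(\ell-b)}-\frac1r. \tag{15}$$

Indeed, (15) holds at $w=b$ because $(1+e^x)/(2\mu(x))=1+\tanh(x/2)$. The two sides have the same derivative in $w$ because

$$\frac1{\mu(\ell-b)}+\int_{[w,b]}\frac{d\nu}\mu=\frac\beta{1-e^{-2w}} .$$

Assign to each of these phases the nominal heat rate $J=\int_0^I\varphi(T-\varphi)\,dq$. By (14) and Lemma 5, $(m-1)(1-\int_0^I\varphi^2)=0$ in each of them. Therefore

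$$J-\int_0^I\theta\,(T-\varphi)\,dq=\Pi=\mu(a)-1 .$$

When we sum over the phases with their durations, the integral term cancels by (15). Hence

$$J_c+\int J_u\,d\nu(u)=(\mu(a)-1)\big(1+\nu([a,b])\big). \tag{16}$$

### C. Nested cycles

So far the mixture is only a computation. To turn it into an engine, we split the levels into $n+1$ groups and let a small ripple in the density carry each group. The ripples have widely separated wavelengths. A hot stroke erases the short ripples and barely changes the long ones, so its duration selects the phase $u$. Strokes of all the required durations are nested within one period. The use of geometrically separated relaxation rates was suggested by the path-length examples for quadratic gradient flows in [14].

**Proposition 6.** *Let $(a,b)$ be balanced. For every $d\ge1$ and every integer $n\ge2$, with $M=1$,*

$$P_N\ge\mu(a)-1-\frac C{n^2}\qquad\text{whenever }N\ge n^{4n}.$$

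*Proof.* See Appendix C. ∎

## V. Limits to power

### A. Maximum power with unlimited switching

Fix any pair $0\le a\le b\le\ell$ and an admissible cycle. Let $m_t,\varphi_t,\Pi_t$ be given by (12) with $T=T(t)$ and $I=I_t$. We measure the departure of the force from the ideal profile by

$$E_t=[\hat F-\varphi_tH,\ \hat F-\varphi_tH].$$

**Proposition 7.** *If a fraction $\alpha$ of the period is spent at $T_c$, then, with $M=1$,*

$$P+\overline{E_t}+\overline{\mathbf 1_{\rm cold}\int_{I_t}^\infty\chi\,dq}\ \le\ (1-\alpha)(\mu(a)-1)+\alpha\,\Phi(a,b). \tag{17}$$

*Consequently $P_\infty=Mp(r)$ in every dimension, and $p(r)=\mu(a)-1$ for any balanced pair.*

*Proof.* By (4) and the relation $\hat v=TH-\hat F$,

$$\begin{aligned}\dot{\mathcal Q}-[\theta H,\hat v]&=2m_t[\varphi_tH,\hat F]-\|F\|_\rho^2-T\int_0^{I_t}\theta\,dq\\&=m_t[\hat F,\hat F]-\|F\|_\rho^2+\int_0^{I_t}(m_t\varphi_t^2-T\theta)\,dq-m_tE_t .\end{aligned}$$

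Since $m_t\ge1$ and $[\hat F,\hat F]\le\|F\|_\rho^2\le1$, this is at most $\Pi_t-E_t$. Averaging and using (6) and (13) proves (17).

It follows that $P_\infty\le p(r)$. For a balanced pair, (11) and Proposition 6 give $p(r)\le\mu(a)-1\le P_\infty$. ∎

**Corollary 8.** *For all $r>1$, $p(r)\le(\sqrt r-1)^2/(4\sqrt r)$. As $r\to\infty$,*

$$p(r)=\sqrt{\tfrac12\log r}-1+o(1).$$

*Proof.* For the first claim, take $a=b=\ell/2$ in (11).

For the second, take a balanced pair, and put $m=\mu(\ell-b)$ and $A=m^2\Gamma(a,b)$. Then $m=\max\{1,\sqrt A\}$ and

$$p=m-1+\frac Am-\frac{\zeta([a,b])}r,\qquad 0\le\frac{\zeta([a,b])}r\le\frac{2\mu(b)}r\le\frac2m .$$

Since $\mu(\ell-u)\sinh u/r=\frac18(1+e^{u-\ell})^2(1-e^{-2u})$, we have $A=(b-a)/8+O(1)$. Thus $m$ and $p=\mu(a)-1$ are $O(\sqrt\ell)$, so $a$ and $\ell-b$ are $O(\log\ell)$. Hence $A=\ell/8+O(\log\ell)$ and $p=2\sqrt A-1+o(1)$. ∎

**Remark 2.** Section V-F of the arXiv version of [1] states that the maximal power is at least $M(r-1)^2/(8(r+1))$. This exceeds the bound in Corollary 8 for every $r>1$. The construction there enforces (1) only during the cold stroke. At its operating point, the left side of (1) equals $M(r+1)^2/4$ during the hot stroke. The upper bounds in [1], [2] are unaffected.

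### B. Maximum power with $N$ strokes

**Theorem 9.** *Fix $d\ge1$ and $r=T_h/T_c>1$. There are positive constants $c(r,d)$ and $C(r)$ such that*

$$P_\infty-P_N\ge\frac{c(r,d)\,M}{(1+\log N)^2}\qquad(N\ge1), \tag{18}$$

$$P_\infty-P_N\le C(r)\,M\Big(\frac{\log\log N}{\log N}\Big)^2\qquad(N\ge3). \tag{19}$$

*Proof.* For (19), apply Propositions 6 and 7 with the largest $n$ such that $n^{4n}\le N$. Small values of $N$ are covered by enlarging $C(r)$, since $P_N\ge0$.

For (18), fix a balanced pair. Then $\theta$ is Lipschitz, $\theta'\le-c$ on $(q_0,q_1)$, and $\chi>0$ on $[0,q_1)$. Consider a cycle with at most $N$ cold arcs, and put $\delta=p(r)-P$. We may assume that $\delta$ is below a small threshold depending only on $r$, since otherwise there is nothing to prove. By (17),

$$\overline{E_t}\le\delta,\qquad\overline{\mathbf 1_{\rm cold}\int_{I_t}^\infty\chi\,dq}\le\delta. \tag{20}$$

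Applied with $a=b=0$, (17) also gives $P\le\alpha(\mu(\ell)-1)$. Thus $\alpha\ge\alpha_0$ for some $\alpha_0(r)>0$.

Since $\hat v=(T-\varphi_t)H-(\hat F-\varphi_tH)$, we have

$$\Big|[\psi H,\hat v]-\int_0^{I_t}\psi\,(T-\varphi_t)\,dq\Big|\le\|\psi\|_2\sqrt{E_t}. \tag{21}$$

Put $L=(q_1-q_0)/5$ and $z_j=q_0+jL$. Let $Y_-$ and $Y_+$ be the functions $Y_\psi$ for the indicators of $[z_1,z_2]$ and $[z_3,z_4]$, respectively. By (4) and (7), $|\dot Y_\pm|\le L+\sqrt L$. As $I(t,\tau)$ decreases in $\tau$,

$$I(t,\tau)\in[z_2,z_3]\quad\Longrightarrow\quad Y_+(t)\le L\tau\le Y_-(t). \tag{22}$$

We show that, for a fixed fraction of the period, the range of $\tau$ in (22) spans only $O(1+\log N)$ octaves.

*Step 1: $Y_-\le Ct_{\rm cycle}$ at all times.* Suppose that $I_t>z_1$ for all $t$. Let $\psi$ equal $\theta$ minus its mean on $[0,z_1]$, and let $\psi$ vanish elsewhere. Then $\psi\ne0$, and

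$$\int_0^{I_t}\psi\,(T-\varphi_t)\,dq=-\frac{\|\psi\|_2^2}{2m_t}\le-\frac{\|\psi\|_2^2}{2\mu(\ell)} .$$

By (6), (20) and (21), $\sqrt\delta\ge\|\psi\|_2/(2\mu(\ell))$. This is impossible for small $\delta$. Hence $I_t\le z_1$ at some time, and $Y_-$ vanishes at that time. The bound on $\dot Y_-$ completes the step.

*Step 2: $Y_+\ge ct_{\rm cycle}/N$ at cold times filling at least a fraction $\alpha_0/2$ of the period.* The profile $\varphi_c$ decreases strictly on $[q_0,q_1]$, and

$$\varphi_c(q_1)-\frac1r=\frac1r\tanh\frac{\ell-b}2\ge0 .$$

Hence $\kappa=\int_{z_3}^{z_4}(\varphi_c-1/r)\,dq$ is positive. At cold times with $I_t\ge z_4$, (7) and (21) give $\dot Y_+\ge\kappa-\sqrt{LE_t}$. By (20), the remaining cold times fill at most a fraction $C\delta$ of the period. Therefore, at almost all cold times,

$$\dot Y_+\ge\kappa-e(t),\qquad\text{where }e\ge0\text{ and }\bar e\le C\sqrt\delta .$$

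For $\eta>0$, the function $\min\{Y_+,\eta\}$ increases by at most $\eta$ over each cold arc. Summing over the arcs gives

$$\kappa\,\big|\{t\text{ cold}:Y_+(t)<\eta\}\big|\le N\eta+C\sqrt\delta\,t_{\rm cycle}.$$

For small $\delta$, the choice $\eta=\kappa\alpha_0t_{\rm cycle}/(4N)$ completes the step.

*Step 3: conclusion.* At the times found in Step 2 we have $Y_+>0$, so $I(t,\cdot)$ sweeps through all of $[z_2,z_3]$. By (22) and the Cauchy–Schwarz inequality,

$$L^2=\Big(\int_{\{z_2\le I\le z_3\}}|I'|\,d\tau\Big)^2\le\log\frac{Y_-}{Y_+}\int_{\{z_2\le I\le z_3\}}\tau I'^2\,d\tau .$$

Here $Y_-/Y_+\le CN$, and $|\varphi_c'|\ge c$ on $[z_2,z_3]$. At these times, (10) therefore gives

$$\frac c{1+\log N}\le C_d\sqrt{I_tE_t}\,.$$

Averaging over the period and using (8) and (20), we obtain $c/(1+\log N)\le C_d\,r\sqrt\delta$. This is (18). ∎

**Remark 3.** At moderate temperature ratios the loss is small. A centered scalar Gaussian state in a centered quadratic potential obeys $\dot\sigma=T/\sigma-\|F\|_\rho$. Let $\sigma$ oscillate with vanishing amplitude about $2/(1+\sqrt r)$, with $\|F\|_\rho=1$ in the hot stroke and $\|F\|_\rho=(1+1/r)/2$ in the cold one. This gives $P_1\ge\frac M4(1-r^{-1/2})^2$. At $r=2$ the right side is about $0.0214M$, whereas numerically $p(2)\approx0.0217$.

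### C. The Carnot-like cycle at large temperature ratio

The constant in (18) depends on $r$. For $N=1$, a separate argument shows that the relative loss persists as $r\to\infty$, so that the absolute loss is unbounded.

**Theorem 10.** *For every $d\ge1$ there is $\varepsilon_d>0$ such that*

$$\limsup_{r\to\infty}\frac{P_1}{P_\infty}\le1-\varepsilon_d .$$

*Proof.* No constant in this proof depends on $r$. Consider a cycle with $N=1$, and put $q_-=1+\inf_tI_t$ and $q_+=1+r^2$. By (8), $q_-\le q_+$.

At time $t$, the set $\{\tau>0:I(t,\tau)>q_-\}$ is an interval $(0,y)$, possibly empty. Define $K=\tau\mathbf 1_{\tau<y}H$ and $V\ge0$ by

$$V(t)^2=[K,K]=\int_0^y\tau^2|I'|\,d\tau=2\int_0^\infty\tau\,(I(t,\tau)-q_-)_+\,d\tau .$$

For $y>0$, apply Lemma 4 with $\omega=\tau^2(1-\tau/y)_+$ and $k=\min\{\tau,y\}$. Together with Lemma 3, it gives

$$[B_\omega,B_\omega]\le C_dV^2,\qquad-[K,B_\omega]=\int_0^y\omega|I'|\,d\tau\ge\frac12\int_0^{y/2}\tau^2|I'|\,d\tau\ge c_dV^2 .$$

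Thus the component of $K$ along $B_\omega$ has norm at least $c_dV$. Since $\hat F$ is orthogonal to $B_\omega$ and has norm at most $1$, we get $[K,\hat F]\le(1-\varepsilon_d)V$ for some $\varepsilon_d\in(0,1)$. Integrating (5) against $2\tau\,d\tau$ now yields

$$\frac d{dt}V^2=2[K,\hat F]-2T[K,H]\le2(1-\varepsilon_d)V .$$

By the choice of $q_-$, the function $V$ vanishes at some time. Hence, at all times,

$$V\le(1-\varepsilon_d)\,t_{\rm cycle}. \tag{23}$$

Next, let $\psi=\psi_1+\psi_2+\psi_3$, where

$$\psi_1=\frac{\mathbf 1_{[0,q_-]}}{\sqrt{q_-}},\qquad\psi_2=\frac{\mathbf 1_{(q_-,q_+]}}{2\sqrt q},\qquad\psi_3=\frac{\mathbf 1_{(q_+,\infty)}}{2r}.$$

We have $Y_{\psi_2}=[\psi_2H,K]$, so $0\le Y_{\psi_2}\le\|\psi_2\|_2V$. The hot times form a single arc. Thus (7) and (23) give

$$\overline{\mathbf 1_{\rm hot}[\psi_2H,\hat v]}\le(1-\varepsilon_d)\|\psi_2\|_2\le\frac{1-\varepsilon_d}2\sqrt{\log(1+r^2)} .$$

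For the other two parts, (6) and (8) give

$$\overline{\mathbf 1_{\rm hot}[(\psi_1+\psi_3)H,\hat v]}\le\overline{\mathbf 1_{\rm cold}[(\psi_1+\psi_3)H,\hat F]}\le1+\frac{\overline{\sqrt{I_t}}}{2r}\le\frac32 .$$

On the other hand, $I_t\ge q_--1$ implies $\int_0^{I_t}\psi\ge\sqrt{I_t}-1$. Also,

$$\int_0^{I_t}\psi^2\,dq\le1+\frac14\log_+I_t+\frac{I_t}{4r^2}.$$

So, for every $\epsilon\in(0,1)$, there is $C_\epsilon$ such that at hot times

$$[\psi H,\hat v]\ge(1-\epsilon)\sqrt{I_t}-C_\epsilon-\frac{\sqrt{I_t}}{2r}.$$

Finally, $\dot{\mathcal Q}\le T\sqrt{I_t}$, so $P\le\overline{\mathbf 1_{\rm hot}\sqrt{I_t}}+1$ by (8). Combining these estimates,

$$(1-\epsilon)(P-1)\le\frac{1-\varepsilon_d}2\sqrt{\log(1+r^2)}+C_\epsilon+2 .$$

Divide by $p(r)$, let $r\to\infty$ using Corollary 8, and then let $\epsilon\to0$. ∎

## VI. Concluding remarks

Under a bound on the mean-square force, an overdamped engine of fixed dimension can always gain power by using more strokes, and the remaining gain decays as $(\log N)^{-2+o(1)}$. The cycles that approach the limit have short periods, rapid switching and finely structured potentials. A cost for switching, or a bound on the curvature of the potential, would lead to a different optimization problem.

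Three questions remain open. We have not removed the factor $(\log\log N)^2$ that separates (18) from (19). We have not determined $P_1$ exactly. Finally, our lower bounds on the loss depend on $d$ through Lemma 3, and we make no claim that they hold uniformly in the dimension.

## Appendix

### A. Proof of Lemma 1

First let $F$ and $G$ be bounded. The derivatives of $F^\tau$ and $s^\tau$ are polynomials in conditional expectations of $h(Z)$ and $F(X)h(Z)$, with $h$ polynomial. They therefore have moments of every order under $\rho^\tau$, locally uniformly in $\tau>0$. This justifies the differentiations and integrations by parts below.

Let $\mathcal D=\partial_\tau+s^\tau\cdot\nabla$ and $\mathcal L=\Delta-s^\tau\cdot\nabla$. Then

$$\partial_\tau\int f\rho^\tau=\int(\mathcal Df)\rho^\tau,\qquad\langle\mathcal Lf,g\rangle=-\langle\nabla f,\nabla g\rangle .$$

Both $\rho^\tau$ and $\rho^\tau F^\tau$ solve the heat equation. With the convention $\hat F_{ik}=\partial_iF_k^\tau$, it follows that

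$$\mathcal DF^\tau=\mathcal LF^\tau,\qquad\mathcal D\hat F=\mathcal L\hat F-2H\hat F,\qquad\mathcal DH=\mathcal LH-2H^2=\Lambda .$$

These identities and the symmetry of $H$ give (3). Since $\|F^\tau\|\le\|F\|_\rho$, they also give $[\hat F,\hat F]\le\|F\|_\rho^2$. By this bound, everything extends to $F,G\in L^2(\rho)$ by truncation.

We have $s^\tau=\mathbb E[Z\mid X+\sqrt{2\tau}Z]/\sqrt{2\tau}$, so $I(\tau)\le d/(2\tau)$. Also $I(\tau)\le I(\rho)$, and lower semicontinuity of the Fisher information gives $I(0+)=I(\rho)$. Hence $\langle F^\tau,s^\tau\rangle\to0$ as $\tau\to\infty$, while

$$|\langle F,s\rangle_\rho-\langle F^\tau,s^\tau\rangle|\le\|F\|_\rho\sqrt{I(\rho)-I(\tau)}\to0\qquad(\tau\to0).$$

Integrating (3) gives the second relation in (4). The third is the substitution $q=I(\tau)$. ∎

### B. Proof of Lemma 3

By scaling, we may take $\tau=1$. Put $\varrho=\rho^{1/2}$, $\sigma=-\nabla\log\varrho$ and $D=\|H_{1/2}\|^2$. Then $\rho^1=\varrho*g$, where $g$ is the standard Gaussian density. Let $X\sim\varrho$ and $W=X+Z$.

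We start from a known estimate; see, e.g., [15]. Integration by parts gives

$$\int|\sigma|^4\varrho=\int\nabla\cdot(|\sigma|^2\sigma)\,\varrho\le C_d\int|\sigma|^2|\nabla\sigma|\,\varrho,\qquad\text{so}\qquad\int|\sigma|^4\varrho\le C_dD. \tag{24}$$

For a multi-index $\beta$, let $A_\beta=(\partial^\beta\rho^1/\rho^1)(W)$. If $|\beta|=1$, then $A_\beta$ is a component of $-\mathbb E[\sigma(X)\mid W]$. If $|\beta|\ge2$, we place two derivatives on $\varrho$ and the rest on $g$. This gives

$$A_\beta=\mathbb E\big[(\sigma_i\sigma_j-\partial_i\sigma_j)(X)\,h(Z)\mid W\big]$$

for a polynomial $h$. By Jensen's inequality, independence and (24),

$$\mathbb EA_\beta^4\le C_dD\quad(|\beta|=1),\qquad\mathbb EA_\beta^2\le C_dD\quad(2\le|\beta|\le4). \tag{25}$$

The entries of $H_1(W)$ are $A_iA_j-A_{ij}$, so $\|H_1\|^2\le C_dD$.

The entries of $\Lambda_1(W)$ are linear combinations of products $A_{\beta_1}\cdots A_{\beta_k}$ with $\sum|\beta_i|=4$. Let $\tilde g$ be the probability density proportional to $(1+|z|)^8g(z)$, and put

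$$\Theta=\frac{\varrho*\tilde g}{\varrho*g}(W).$$

Placing all derivatives on $g$ and using Jensen's inequality gives $|A_\beta|\le C_d\Theta^{|\beta|/8}$.

On the event $\Theta\le16$, all the factors $A_\beta$ are bounded. Each product contains either a factor with $|\beta|\ge2$ or four factors with $|\beta|=1$. By (25), this event contributes at most $C_dD$ to $\|\Lambda_1\|^2$.

On the event $\Theta>16$, we have $|\Lambda_1(W)|^2\le C_d\Theta\le16\,C_d(\Theta^{1/4}-1)^4$. Moreover,

$$\mathbb E(\Theta^{1/4}-1)^4=\int\big|(\varrho*\tilde g)^{1/4}-(\varrho*g)^{1/4}\big|^4dx .$$

For $f=g$ or $f=\tilde g$, the triangle inequality in $L^4(f)$ gives

$$\int\big|(\varrho*f)^{1/4}-\varrho^{1/4}\big|^4dx\le\iint\big|\varrho^{1/4}(x-z)-\varrho^{1/4}(x)\big|^4f(z)\,dz\,dx\le C_d\int|\nabla\varrho^{1/4}|^4dx .$$

The last integral equals $4^{-4}\int|\sigma|^4\varrho$. By (24), this event also contributes at most $C_dD$. ∎

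### C. Proof of Proposition 6

In steps (i)–(iii), implied constants depend only on $r$.

**(i) Discretization.** Let $h=(b-a)/n$ and $u_j=a+jh$ for $0\le j\le n$. Let $\pi_j$ be the piecewise linear hat functions of this grid, and put $\nu_j=\int\pi_j\,d\nu$.

Divide the levels into the cells $[0,q_0]$ and $[q(u_{k-1}),q(u_k)]$, $1\le k\le n$. Denote their lengths by $L_0,\dots,L_n$. For $k\le j$, let $f_{jk}$ be the mean of $\varphi_{u_j}$ over cell $k$. Let $f_{ck}$ be the mean of $\varphi_c$ over cell $k$. By Jensen's inequality and (14),

$$\sum_{k\le j}L_kf_{jk}^2\le1,\qquad\sum_kL_kf_{ck}^2\le1. \tag{26}$$

Averaging over cells can only increase the nominal heat rates, because they are concave in the profile. The function $u\mapsto J_u$ is smooth, so its linear interpolation has error $O(h^2)$. Hence (16) gives

$$\sum_kL_kf_{ck}\Big(\frac1r-f_{ck}\Big)+\sum_j\nu_j\sum_{k\le j}L_kf_{jk}(1-f_{jk})\ge(\mu(a)-1)\Big(1+\sum_j\nu_j\Big)-O(h^2). \tag{27}$$

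We also claim that, uniformly in $k$,

$$\Big(\frac1r-f_{ck}\Big)+\sum_{j\ge k}\nu_j(1-f_{jk})=O(h^2). \tag{28}$$

For $k=0$, this follows from (15) at $w=a$ by interpolation.

For $k\ge1$, let $w$ be the midpoint of $[u_{k-1},u_k]$. The mean of $\theta$ over cell $k$ is $e^{-w}+O(h^2)$. Let $G(u)$ be the integrand in (15), and consider the function

$$\sum_{j\ge k}G(u_j)\pi_j-G\,\mathbf 1_{[w,b]}.$$

It is $O(h^2)$ outside $(u_{k-1},u_k)$. Inside that interval, it differs by $O(h)$ from a bounded function that is odd about $w$. Since $\nu$ has a Lipschitz density there, the $\nu$-integral of the function is $O(h^2)$. Thus (28) follows from (15).

**(ii) The schedule.** Put $R=n^2$. Let $\mathsf S_n$ consist of hot phase $n$ for time $\nu_n$, followed by the cold phase for time $1$. For $k<n$, let $\mathsf S_k$ consist of hot phase $k$ for time $\nu_k$, followed by $R^2$ copies of $\mathsf S_{k+1}$, each compressed in time by the factor $R^2$. In total, $\mathsf S_k$ spends time $\nu_j$ in each hot phase $j\ge k$, and time $1$ in the cold phase.

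One period of the cycle is $\mathsf S_0$, which has $R^{2n}=n^{4n}$ cold arcs. It contains $R^{2k}$ copies of $\mathsf S_k$, each of duration $O(R^{-2k})$. Let $\iota_k(t)$ be the indicator of their union. This function jumps at most $2R^{2k-2}$ times per period.

Set $\phi_k(t)=f_{jk}$ during hot phase $j\ge k$, and $\phi_k(t)=f_{ck}$ during the cold phase. Set $\phi_k(t)=0$ otherwise.

**(iii) The ripple amplitudes.** Put $\lambda_k=R^{2k-1}$, and let $\xi_k$ be the unique periodic solution of

$$\dot\xi_k=\lambda_k(\phi_k-T\xi_k). \tag{29}$$

By (28), we can write $\phi_k-T\iota_k=\bar\phi\,\iota_k+\dot\Omega$. Here $\bar\phi=O(h^2)$ is a constant, and $\Omega$ is Lipschitz, periodic and of size $O(R^{-2k})$.

The function $e=\xi_k-\iota_k-\lambda_k\Omega$ has unit jumps where $\iota_k$ does. Between the jumps it satisfies

$$\dot e=-\lambda_kTe+\lambda_k(\bar\phi\,\iota_k-T\lambda_k\Omega).$$

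Integrating the resulting inequality for $|e|$ over a period gives

$$\frac{\lambda_k}r\int|e|\,dt\le C\lambda_k(h^2+R^{-1})+2R^{2k-2}.$$

Hence $\overline{|\xi_k-\iota_k|}=O(n^{-2})$, uniformly in $k$. Since $\sum_kL_k=q_1$, (26) and (27) yield

$$\sum_kL_k\phi_k^2\le1,\qquad\overline{\sum_kL_k\phi_k(T\xi_k-\phi_k)}\ge\mu(a)-1-O(n^{-2}). \tag{30}$$

**(iv) The engine.** Fix $n$, and first let $d=1$. For small $\epsilon>0$, define

$$e_k(x)=\sqrt{2L_k}\cos(\sqrt{\lambda_k}\,x),\qquad\Xi(t,x)=\sum_k\frac{\xi_k(t)}{\lambda_k}e_k(x),\qquad g_\epsilon(x)=\frac{\epsilon^{3/2}}{\pi\cosh(\epsilon^{3/2}x)},$$

and set

$$\rho=g_\epsilon+\epsilon\,\partial_x(g_\epsilon\Xi),\qquad v=-\frac{\epsilon\,g_\epsilon\,\partial_t\Xi}\rho,\qquad U=-T\log\rho-\int_0^xv\,dx' .$$

For small $\epsilon$, $\rho$ is a positive probability density with finite second moment. It is periodic in time, and (2) holds exactly. By (29), as $\epsilon\to0$ and uniformly in $(t,x)$,

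$$s=\epsilon\sum_k\xi_ke_k+o(\epsilon),\qquad v=\epsilon\sum_k(T\xi_k-\phi_k)e_k+o(\epsilon),\qquad F=\epsilon\sum_k\phi_ke_k+o(\epsilon).$$

The frequencies are distinct, so $\int e_je_k\,\rho\,dx\to L_k\delta_{jk}$ by the Riemann–Lebesgue lemma. Therefore, uniformly in $t$,

$$\epsilon^{-2}\|F\|_\rho^2\to\sum_kL_k\phi_k^2,\qquad\epsilon^{-2}\dot{\mathcal Q}\to\sum_kL_k\phi_k(T\xi_k-\phi_k).$$

We rescale as in Section II-C so that (1) holds with $M=1$, and let $\epsilon\to0$. The proposition for $d=1$ then follows from (30).

For $d>1$, hold the remaining coordinates in a fixed Gaussian state of very large variance, using the quadratic potential for which $F=Ts$ in those coordinates. They exchange no heat, and their contribution to (1) is arbitrarily small. ∎

## References

[1] R. Fu, A. Taghvaei, Y. Chen and T. T. Georgiou, "Maximal power output of a stochastic thermodynamic engine," arXiv:2001.00979, 2020.

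[2] R. Fu, O. Movilla Miangolarra, A. Taghvaei, Y. Chen and T. T. Georgiou, "Stochastic thermodynamic engines under time-varying temperature profile," arXiv:2207.05069, 2022.

[3] F. L. Curzon and B. Ahlborn, "Efficiency of a Carnot engine at maximum power output," *Am. J. Phys.* 43, 1975.

[4] K. Sekimoto, *Stochastic Energetics*, Springer, 2010.

[5] T. Schmiedl and U. Seifert, "Efficiency at maximum power: An analytically solvable model for stochastic heat engines," *EPL* 81, 20003, 2008.

[6] P. A. Erdman, V. Cavina, R. Fazio, F. Taddei and V. Giovannetti, "Maximum power and corresponding efficiency for two-level heat engines and refrigerators: optimality of fast cycles," *New J. Phys.* 21, 103049, 2019.

[7] E. Aurell, C. Mejía-Monasterio and P. Muratore-Ginanneschi, "Optimal protocols and optimal transport in stochastic thermodynamics," *Phys. Rev. Lett.* 106, 250601, 2011.

[8] Z. Ye et al., "Optimal finite-time heat engines under constrained control," arXiv:2202.12953, 2022.

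[9] L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008.

[10] H. P. McKean, "Speed of approach to equilibrium for Kac's caricature of a Maxwellian gas," *Arch. Rational Mech. Anal.* 21, 1966.

[11] D. Bakry and M. Émery, "Diffusions hypercontractives," *Séminaire de Probabilités XIX*, Springer, 1985.

[12] E. M. Stein, *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*, Princeton University Press, 1970.

[13] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Rational Mech. Anal.* 45, 1972.

[14] C. Gupta, S. Balakrishnan and A. Ramdas, "Path length bounds for gradient descent and flow," arXiv:1908.01089, 2019.

[15] U. Gianazza, G. Savaré and G. Toscani, "The Wasserstein gradient flow of the Fisher information and the quantum drift-diffusion equation," *Arch. Rational Mech. Anal.* 194, 2009.
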